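# Existence of multi-signal correlated equilibria is Σ₂ᵖ-complete in (im)balancing games

Claude

*Autonomous unpublished manuscript*

## Abstract

Rădulescu, Mannion, Zhang, Roijers and Nowé used their (Im)balancing act game to show that, under scalarised expected returns, a multi-objective normal form game may have neither a Nash equilibrium nor a multi-signal correlated equilibrium. We determine how hard it is to tell when this happens. We keep their two agents, two objectives, shared payoffs, utility functions and deterministic strategy modifications, and vary only the payoff matrix. In the resulting family, existence of a Nash equilibrium is decidable in polynomial time, whereas existence of a multi-signal correlated equilibrium is $\Sigma_2^p$-complete.

For a game of size $N$ in this family, time $N^{O(1/\varepsilon)}$ suffices to find an $\varepsilon$-approximate multi-signal equilibrium or to rule out an exact one. This exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For explicit games with a fixed number of objectives, bounded payoffs and efficiently computable Lipschitz utilities, the corresponding worst-case exponent is $\Theta(1/\varepsilon^2)$.

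## 1 Introduction

When the outcomes of a multi-agent system are scored on several objectives, each agent needs a way to rank payoff vectors. The utility-based approach (Roijers et al., 2013) gives every agent a utility function for this purpose. Under the scalarised expected returns (SER) criterion, that function is applied to the agent's expected payoff vector. If it is non-linear, familiar facts about equilibria can fail.

Rădulescu et al. (2020) defined Nash equilibria (NE) and two kinds of correlated equilibria (CE) under SER. In a *multi-signal* CE, an agent averages her payoffs over all recommendations before applying her utility function. A $3\times3$ example, the (Im)balancing act game, has no NE and no multi-signal CE. The authors left open when these equilibria exist and how the two concepts are related.

With a single objective, CE are the simpler concept, since they are the solutions of a linear program. We show that under SER this order can be reversed, even among games built in the same way as the original example. We call these *(im)balancing games*. Our contributions are as follows.

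1. We characterise the (im)balancing games that have an NE by three linear programs (Theorem 4.1).
2. We prove that deciding whether an (im)balancing game has a multi-signal CE is $\Sigma_2^p$-complete (Theorem 4.3). Unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor non-existence can always be certified by a short, efficiently checkable proof.
3. We give an approximation scheme for multi-signal CE in explicit games with any number of agents, a fixed number of objectives, bounded payoffs and efficiently computable Lipschitz utilities. It needs no convexity or concavity (Theorem 5.2).
4. We prove that the approximate problem is NP-complete at inverse-polynomial accuracy. Under the Exponential Time Hypothesis, the exponents $1/\varepsilon$ for (im)balancing games with the original utilities and $1/\varepsilon^2$ for Lipschitz utilities are optimal up to constant factors (Theorem 5.4).

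As in the original definition, strategy modifications are deterministic. Theorem 4.1 shows that our lower bounds depend on this.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 treats exact equilibria and Section 5 approximate ones. Section 6 concludes.

## 2 Background

### 2.1 Multi-Objective Normal-Form Games and Equilibria

A multi-objective normal form game (MONFG) gives each agent $i$ a finite action set $A_i$, a payoff function $\mathbf p_i:\mathcal A\to\mathbb R^d$ on $\mathcal A=\prod_iA_i$, and a utility function $u_i$ on payoff vectors. Games are given by listing all payoffs as rational numbers. We write $N$ for the length of this encoding.

**Definition 2.1 (NE under SER).** A mixed-strategy profile is an NE if no agent $i$ can raise $u_i(\mathbb E\,\mathbf p_i)$ by changing to another mixed strategy.

A *correlated strategy* is a distribution $\sigma$ on $\mathcal A$. A *modification* for agent $i$ is a map $\delta:A_i\to A_i$. Put

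$$P_i(\sigma)=\sum_{a}\sigma(a)\,\mathbf p_i(a),\qquad P_{i,\delta}(\sigma)=\sum_a\sigma(a)\,\mathbf p_i(\delta(a_i),a_{-i}).$$

The *gain* of $\delta$ at $\sigma$ is $u_i(P_{i,\delta}(\sigma))-u_i(P_i(\sigma))$.

**Definition 2.2 (Multi-signal CE under SER).** A correlated strategy is a multi-signal CE if no modification of any agent has positive gain. It is an *$\varepsilon$-CE* if no gain exceeds $\varepsilon$.

Every NE is a multi-signal CE, because modifying an independent mixed strategy yields another mixed strategy.

**Example.** In the (Im)balancing act game both agents receive $(2+Z_{ab},\,2-Z_{ab})$, where

$$Z=\begin{pmatrix}2&1&0\\1&0&-1\\0&-1&-2\end{pmatrix}.$$

The row agent has utility $u_1(\mathbf p)=(p^1)^2+(p^2)^2$ and the column agent has $u_2(\mathbf p)=p^1p^2$. We call these the *quadratic utilities*.

### 2.2 Computational Complexity

The class $\Sigma_2^p$ consists of the problems of the form "is there an $x$ such that $R(x,y)$ holds for all $y$?", where $x,y$ have polynomial length and $R$ is checkable in polynomial time. It contains NP and coNP. We use one published completeness result.

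**Theorem 2.1 (Eggermont and Woeginger, 2013).** The following problem, Subset-Sum-Interval, is $\Sigma_2^p$-complete. Given positive integers $q_1,\dots,q_k$ and $L\le U$ in binary, is there an integer $S\in[L,U]$ that differs from $q(I)=\sum_{i\in I}q_i$ for every $I\subseteq\{1,\dots,k\}$?

We may assume that every $q_i\ge2$. To arrange this, take an integer $B>\max(U,\sum_iq_i)$, add $B$ to every item, append $k$ items equal to $B$, and shift the interval by $kB$. A subset whose sum lies in the new interval has exactly $k$ items, so the answer is unchanged.

The *Exponential Time Hypothesis* (ETH; Impagliazzo and Paturi, 2001) states that for some $\kappa>0$ no deterministic algorithm solves 3-SAT on $n$ variables in time $O(2^{\kappa n})$.

## 3 Related Work

The closest work is that of Rădulescu et al. (2020), described above, and of Röpke et al. (2022). The latter prove that continuous quasiconcave utilities guarantee an NE under SER, and hence a multi-signal CE. They also show that strictly convex utilities do not guarantee an NE. We know of no earlier complexity classification for multi-signal CE.

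Fiat and Papadimitriou (2010) posed the problem of deciding whether a Nash-type equilibrium exists when players do not maximise an expectation. Mavronicolas and Monien (2016) proved strong NP-hardness for two players with mean–variance and related valuations. Completeness for $\Sigma_2^p$ is known for the existence of evolutionarily stable strategies (Conitzer, 2019), which refine NE. It is also known for the existence of NE in integer programming games (Carvalho et al., 2018), whose strategy sets are given implicitly. Our result concerns a *relaxation* of NE, in explicit games where NE are easy. Subset-Sum-Interval was used earlier for bilevel knapsack problems by Caprara et al. (2014).

Keskin (2016) and Phade and Anantharam (2019) study CE with prospect-theoretic preferences, and the latter show that the set of such CE can be disconnected. Their notion conditions on the recommendation, so it is of the single-signal kind. Recent PPAD-hardness results concern constrained CE (Bernasconi et al., 2025), CE on polytopes (Anagnostides et al., 2026a) and constant-expectation CE (Anagnostides et al., 2026b). These are search problems in which a solution is guaranteed.

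Section 5 borrows three ideas. The first is the relative-entropy analysis of multiplicative weights (see Arora et al., 2012). The second is to enumerate the possible runs of a mistake-bounded learner (Ben-David et al., 2009); see also Diakonikolas et al. (2019) for related bounds on learning with a margin. The third is the majority-based random access code with shared randomness (Ambainis et al., 2008).

## 4 Computing Exact Equilibria

### 4.1 Definitions

**Definition 4.1 ((Im)balancing game).** Let $Z$ be a rational matrix with entries in $[-2,2]$. In the (im)balancing game of $Z$, agent 1 chooses a row $a$, agent 2 chooses a column $b$, and both receive $(2+Z_{ab},\,2-Z_{ab})$. The utility $u_1(2+z,2-z)$ must be a strictly increasing function of $|z|$, and $u_2(2+z,2-z)$ a strictly decreasing function of $|z|$.

The quadratic utilities qualify, since they equal $8+2z^2$ and $4-z^2$. So do the *max–min utilities* $u_1=\max(p^1,p^2)=2+|z|$ and $u_2=\min(p^1,p^2)=2-|z|$. The results of this section hold for every qualifying pair.

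For a correlated strategy $\sigma$, write

$$z=\sum_{a,b}\sigma(a,b)Z_{ab},\qquad z_1^\delta=\sum_{a,b}\sigma(a,b)Z_{\delta(a)b},\qquad z_2^\delta=\sum_{a,b}\sigma(a,b)Z_{a\delta(b)}.$$

Then $\sigma$ is a multi-signal CE exactly when

$$|z_1^\delta|\le|z|\le|z_2^{\delta'}|\quad\text{for all row modifications }\delta\text{ and column modifications }\delta'.\tag{1}$$

We denote the row and column marginals of $\sigma$ by $x$ and $y$. Constant modifications in (1) give

$$|(Zy)_a|\le|z|\le|(x^{\top}Z)_b|\quad\text{for all }a,b.\tag{2}$$

Exact equilibria do not change when $Z$ is multiplied by a positive number. In this section we therefore allow entries outside $[-2,2]$.

### 4.2 Nash Equilibria

A *randomised modification* replaces each recommendation by a distribution over actions.

**Theorem 4.1.** For an (im)balancing game the following are equivalent.

- (a) There is an NE.
- (b) There is a correlated strategy at which no randomised modification has positive gain.
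- (c) Either $Zy=0$ for some mixed strategy $y$, or there are $\rho\in\{\pm1\}$, $v\ge0$ and mixed strategies $x,y$ with $|(Zy)_a|\le v\le\rho(x^\top Z)_b$ for all $a,b$.

In particular, existence of an NE can be decided in polynomial time.

*Proof.* The product distribution of an NE satisfies (b).

Suppose $\sigma$ satisfies (b), and write $z=\rho v$ with $v=|z|$. By (2), $|(Zy)_a|\le v$ for all $a$. If $v=0$, then $Zy=0$. If $v>0$ and $\rho(x^\top Z)_b<v$ for some $b$, then agent 2 can lower $|z|$ by switching to $b$ with a small probability, whatever her recommendation. Hence (c) holds.

Suppose (c) holds. If $Zy=0$, then $(x,y)$ is an NE for every $x$: agent 1 cannot move $z$ from $0$, and agent 2 wants nothing else. In the other case the inequalities give $\rho\,x^\top Zy=v$. Every mixed deviation of agent 1 gives $|z|\le v$, and every mixed deviation of agent 2 gives $|z|\ge v$. So $(x,y)$ is an NE.

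Condition (c) asks whether one of three linear programs is feasible. ∎

A multi-signal CE can exist without an NE. Take

$$Z=\begin{pmatrix}1&-2\\0&-3\end{pmatrix}.$$

Condition (c) fails, but the top-left cell satisfies (1). Agent 2 would like to move towards $0$, and her only deviation overshoots. The next construction gives her exponentially many deviations and makes it hard to arrange that all of them miss.

### 4.3 Multi-signal Correlated Equilibria

Fix an instance of Subset-Sum-Interval with all $q_i\ge2$. Let $Q=\sum_iq_i$ and define

$$w_i=\frac{q_i}{100QU}\quad(1\le i\le k),\qquad w_0=1-\frac1{100U},$$

$$H=150QU,\qquad \tau=\frac1{100(k+1)^2H},\qquad M=\frac{H+1}{\tau}.$$

Thus $w$ is a distribution on $\{0,\dots,k\}$, and $Hw_i=\frac32q_i$ for $i\ge1$. The *interval game* has the matrix in Table 1.

| | column $j\in\{0,\dots,k\}$ | column $\oplus$ | column $\ominus$ |
|---|:-:|:-:|:-:|
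| low | $1$ | $\frac32L$ | $-H$ |
| high | $1$ | $\frac32U$ | $-H$ |
| pin $i\in\{0,\dots,k\}$ | $1-w_i+\mathbf 1[i=j]$ | $\frac32L$ | $-H$ |
| guard | $0$ | $-M$ | $-M$ |

*Table 1: The interval game.*

The guard keeps $\oplus$ and $\ominus$ almost unused, and the pins force the column marginal to be close to $w$. The mediator can still choose a number $S\in[L,U]$ by mixing the rows low and high. Agent 2 then answers with a subset of the items.

We use two properties of the table. Every row other than the guard satisfies

$$\sum_{j=0}^kw_jZ_{aj}=1.\tag{3}$$

Also, the guard's entry is strictly the smallest in every column.

For $S\in[L,U]$, choose a mixture of low and high whose expected entry in column $\oplus$ is $\frac32S$. Let $\sigma_S$ be the product of this mixture with $w$. For any $\sigma$ with $y_0>0$, put

$$S(\sigma)=L+(U-L)\,\sigma(\text{high},0)/y_0\in[L,U].$$

Then $S(\sigma_S)=S$.

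**Lemma 4.2.**

- (i) If the integer $S\in[L,U]$ is not a subset sum, then $\sigma_S$ is a multi-signal CE.
- (ii) Every multi-signal CE $\sigma$ has $z>0$, $x_{\rm guard}=0$, $y_0>0$, and $|S(\sigma)-q(I)|>\frac12$ for all $I$.

*Proof.* (i) Here $z=1$. By (3), each entry of $Zw$ is $0$ or $1$, so $0\le z_1^\delta\le1$ for every row modification.

Let $\phi(b)=(x^\top Z)_b$. This equals $1$ on the numbered columns, $\frac32S$ on $\oplus$, and $-H$ on $\ominus$. A column modification gives

$$z_2^\delta=\sum_{j=0}^kw_j\,\phi(\delta(j)).$$

If no numbered column is sent to $\ominus$, then $z_2^\delta\ge1$. If $\delta(0)=\ominus$, then $z_2^\delta\le-0.99H+\frac32U\le-1$.

In the remaining case, $\delta(0)\ne\ominus$ and $I=\{j\ge1:\delta(j)=\ominus\}$ is non-empty. Then

$$z_2^\delta=\phi(\delta(0))-\tfrac32q(I)+e,\qquad |e|\le(1-w_0)\cdot\tfrac32U=0.015.$$

If $\delta(0)$ is a numbered column, then $q(I)\ge2$ gives $z_2^\delta\le-1.985$. If $\delta(0)=\oplus$, then $|S-q(I)|\ge1$ gives $|z_2^\delta|\ge1.485$. So (1) holds.

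(ii) Let $m=y_\oplus+y_\ominus$. We proceed in four steps.

*Step 1: $|z|$ is close to 1.* The numbered columns are non-negative. Averaging the right-hand inequality of (2) with weights $w$ and using (3) gives

$$|z|\le1-x_{\rm guard}.$$

The left-hand inequality for the guard gives $Mm\le|z|\le1$, so $(H+1)m\le\tau$. For the row low it gives

$$|z|\ge(1-m)-Hm\ge1-\tau.$$

In particular $x_{\rm guard}\le\tau<1$.

*Step 2: the guard is never recommended.* The guard's entries are strictly smallest and $x_{\rm guard}<1$. Hence $z>(Zy)_{\rm guard}\ge-|z|$, which forces $z>0$. If $x_{\rm guard}>0$, replacing guard by low would increase $z$ and violate (1). So $x_{\rm guard}=0$.

*Step 3: $y$ is close to $w$.* For pin $i$, inequality (2) gives

$$1\ge(1-w_i)(1-m)+y_i-Hm\ge1-w_i+y_i-\tau.$$

Thus $y_i\le w_i+\tau$ for $0\le i\le k$. These $k+1$ probabilities sum to $1-m\ge1-\tau$, so

$$|y_i-w_i|\le(k+1)\tau.$$

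In particular $1-y_0\le1/(50U)$.

*Step 4: $S(\sigma)$ avoids the subset sums.* Write $S=S(\sigma)$ and suppose $|S-q(I)|\le\frac12$. Let $\delta$ send $0$ to $\oplus$, every $i\in I$ to $\ominus$, and every other column to column $0$. By Step 2,

$$z_2^\delta=\tfrac32Sy_0-H\sum_{i\in I}y_i+e,\qquad0\le e\le2(1-y_0).$$

By Step 3,

$$\left|z_2^\delta-\tfrac32(S-q(I))\right|\le(1-y_0)\left(\tfrac32U+2\right)+Hk(k+1)\tau\le0.07+0.01.$$

Hence $|z_2^\delta|\le0.83<1-\tau\le|z|$, contradicting (1). ∎

**Theorem 4.3.** Deciding whether an (im)balancing game has a multi-signal CE is $\Sigma_2^p$-complete. Hardness holds even for games that have no NE.

*Proof.* The interval game can be built in polynomial time. If some integer in $[L,U]$ is not a subset sum, Lemma 4.2(i) gives a multi-signal CE. Otherwise every real number in $[L,U]$ is within $\frac12$ of a subset sum, and Lemma 4.2(ii) shows that there is none. Hardness follows from Theorem 2.1.

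An NE of the interval game would be a multi-signal CE, so it would have $z>0$. Since column $\ominus$ is negative, agent 2 could lower $|z|$ by moving a little probability to it. So there is no NE.

For membership, we show that any (im)balancing game with a multi-signal CE $\sigma^*$ has one of polynomial encoding length. Choose a sign $\rho$, and a sign $\rho_{\delta'}$ for each column modification $\delta'$, such that $\rho z\ge0$ and $\rho_{\delta'}z_2^{\delta'}\ge0$ at $\sigma^*$. Consider the correlated strategies that satisfy

$$-\rho z\le z_1^\delta\le\rho z\le\rho_{\delta'}z_2^{\delta'}\quad\text{for all }\delta,\delta'.$$

They form a polytope containing $\sigma^*$, and each of them satisfies (1). A vertex of this polytope is the unique solution of $|\mathcal A|$ linear equations. Their coefficients are $0$, $1$, or signed sums of two entries of $Z$. By Cramer's rule the vertex has polynomial length, however many inequalities there are.

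The problem therefore asks whether some short $\sigma$ satisfies (1) for all $\delta,\delta'$. This is a $\Sigma_2^p$ question. ∎

The same game shows how far the equilibrium set can be from the polytope of the single-objective case.

**Corollary 4.4.** Checking whether a given rational $\sigma$ is a multi-signal CE of an (im)balancing game is coNP-complete. For every $k\ge1$ there is a $(k+4)\times(k+3)$ (im)balancing game whose set of multi-signal CE has at least $2^k$ connected components.

*Proof.* A modification violating (1) certifies that $\sigma$ is not an equilibrium. With $L=U=S$, Lemma 4.2 says that $\sigma_S$ is an equilibrium exactly when $S$ is not a subset sum. This question is coNP-hard, and doubling all numbers ensures $q_i\ge2$.

For the second claim take $q_i=2^i$, $L=1$ and $U=2^{k+1}-1$. By Lemma 4.2, $S(\sigma)$ is continuous on the equilibrium set. It takes each of the $2^k$ odd values in $[L,U]$ and none of the even ones. ∎

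## 5 Computing Approximate Equilibria

The interval game uses exponentially small payoff differences. To measure the difficulty at coarser accuracy, let *$\varepsilon$-Gap* be the promise problem of distinguishing games that have a multi-signal CE from games that have no $\varepsilon$-CE.

### 5.1 An Approximation Scheme

In this subsection the number of agents is arbitrary, $d$ is fixed, and all payoffs lie in a fixed box. The utilities come from a fixed finite list of Lipschitz functions on the box, each computable in polynomial time at rational points.

After rescaling, which changes $\varepsilon$ by a constant factor, we may assume that the box is $[0,1]^d$ and that $|u_i(p)-u_i(p')|\le\|p-p'\|_\infty$.

**Lemma 5.1.** There is a test that, given a rational $\sigma$, either certifies that $\sigma$ is an $\varepsilon$-CE or returns a modification with gain greater than $\varepsilon/2$. Its running time is polynomial in $N$, $1/\varepsilon$ and the length of $\sigma$.

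*Proof.* The vector $P_{i,\delta}(\sigma)$ is a sum of $|A_i|$ terms, and the term for recommendation $a_i$ depends on $\delta$ only through $\delta(a_i)$. Round each coordinate of each possible term down to a multiple of $\varepsilon/(2|A_i|)$.

There are at most $(1+2|A_i|/\varepsilon)^d$ rounded partial sums at each stage. Dynamic programming over the recommendations therefore lists one modification for each attainable rounded total. Modifications with the same rounded total have gains within $\varepsilon/2$ of each other.

Compute the gains of the listed modifications for every agent. If none exceeds $\varepsilon/2$, then $\sigma$ is an $\varepsilon$-CE. ∎

**Theorem 5.2.** Under the assumptions above, for $0<\varepsilon<\frac12$ there is a deterministic algorithm that either returns an $\varepsilon$-CE or correctly reports that no multi-signal CE exists. Its running time is:

- (a) $N^{O(1/\varepsilon^2)}$ in general;
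- (b) $N^{O(\log(1/\varepsilon)/\varepsilon)}$ if the utilities have Lipschitz gradients that are computable in polynomial time;
- (c) $N^{O(1/\varepsilon)}$ for (im)balancing games with the quadratic utilities.

*Proof.* We may assume that $\varepsilon$ is a power of $\frac14$. The algorithm searches a finite tree and returns only strategies certified by Lemma 5.1. It therefore suffices to show that the search succeeds whenever a multi-signal CE $\sigma^*$ exists.

*Cuts.* A *cut* is a pair $(c,g)$ with $c\in[-1,1]^{\mathcal A}$ and $0<g\le1$. It is *correct* at $\sigma$ if $\langle c,\sigma^*-\sigma\rangle\ge g$. Applying it to a strategy $\sigma$ of full support gives

$$\sigma'(a)=\sigma(a)\,\frac{1+g\,c(a)/2}{1+g\langle c,\sigma\rangle/2}.$$

For $|t|\le\frac12$ we have $t-t^2\le\ln(1+t)\le t$. A correct cut therefore reduces the relative entropy:

$$\mathrm{KL}(\sigma^*\|\sigma)-\mathrm{KL}(\sigma^*\|\sigma')\ge\frac g2\langle c,\sigma^*-\sigma\rangle-\frac{g^2}4\ge\frac{g^2}4.\tag{4}$$

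*The tree.* The root holds the uniform distribution and has cost $0$. At each node we run the test of Lemma 5.1 and stop if it certifies. Otherwise we use the returned modification to list a constant number of cuts, at least one of which is correct. Each cut $(c,g)$ produces a child whose cost is larger by $g^2/4$. Nodes of cost above $\Lambda=\lceil\log_2N\rceil$ are discarded.

The relative entropy at the root is at most $\ln|\mathcal A|\le\Lambda$. By (4), a path of correct cuts is never discarded. All our cuts will have $g\ge\varepsilon/256$, so the depth is $O(\Lambda/\varepsilon^2)$. A path of correct cuts must therefore end at a certified strategy.

Suppose that for some $s\ge1$ every list of cuts satisfies

$$\sum_{(c,g)}e^{-sg^2/4}\le1.\tag{5}$$

By induction, the sum of $e^{-s\cdot\text{cost}}$ over the nodes at any one depth is at most $1$. Each depth thus has at most $e^{s\Lambda}=N^{O(s)}$ surviving nodes. The cuts below have encoding length polynomial in $N$ and $\log(1/\varepsilon)$, regardless of the node, so each node takes time polynomial in $N$ and $1/\varepsilon$.

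It remains to give the cuts and the value of $s$. Let $\delta$ be the modification returned for agent $i$. Its gain exceeds $\varepsilon/2$ at $\sigma$ and is at most $0$ at $\sigma^*$.

(a) The vectors $P_i$ and $P_{i,\delta}$ have $2d$ coordinates in total. Each coordinate is a linear form in $\sigma$ with coefficients in $[0,1]$. By the Lipschitz bound, one of them changes by at least $\varepsilon/4$ between $\sigma$ and $\sigma^*$. Use these forms and their negatives as $4d$ cuts with $g=\varepsilon/4$. Then (5) holds with $s=64\ln(4d)/\varepsilon^2$.

(b) Rescale further so that $\|\nabla u_i\|_1\le1$ and the first-order Taylor error between $p$ and $p'$ is at most $\|p-p'\|_\infty^2$. Use the same $4d$ vectors $c$, now with $g=\sqrt\varepsilon/4$. If none of these cuts is correct, both Taylor errors are at most $\varepsilon/16$. Define

$$c(a)=\tfrac12\Big[\nabla u_i(P_i(\sigma))\cdot\mathbf p_i(a)-\nabla u_i(P_{i,\delta}(\sigma))\cdot\mathbf p_i(\delta(a_i),a_{-i})\Big].$$

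Expanding the gain at $\sigma^*$ around $\sigma$ then gives

$$0\ge\frac\varepsilon2-2\langle c,\sigma^*-\sigma\rangle-\frac\varepsilon8,$$

so $\langle c,\sigma^*-\sigma\rangle\ge3\varepsilon/16$. Rounding the entries of $c$ towards zero to multiples of $\varepsilon/32$ loses at most $\varepsilon/16$. Add the rounded vector as one further cut, with $g=\varepsilon/8$. For $s=(64/\varepsilon)\ln(32d/\varepsilon)$, the sum in (5) is at most $\varepsilon/8+e^{-\varepsilon/4}\le1$.

(c) We work in the original scale. If $i=1$, let $(f,f')=(z_1^\delta,z)$. If $i=2$, let $(f,f')=(z,z_2^\delta)$. In both cases $f^2-f'^2$ exceeds $\varepsilon/4$ at $\sigma$ and is at most $0$ at $\sigma^*$.

Put $f_1=\pm(f-f')/4$ and $f_2=\pm(f+f')/4$, with the common sign chosen so that both are positive at $\sigma$. These linear forms have coefficients in $[-1,1]$, and

$$f_1(\sigma)f_2(\sigma)>\varepsilon/64,\qquad f_1(\sigma^*)f_2(\sigma^*)\le0.$$

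Let $g_j$ be $f_j(\sigma)$ rounded down to a power of two. Since $f_j(\sigma^*)\le0$ for some $j$, one of the two cuts $(-f_j,g_j)$ is correct. Moreover $g_1g_2>\varepsilon/256$ and $g_1,g_2\le1$.

Take $s=1024/\varepsilon$ and $X_j=sg_j^2/4$. Then $X_1X_2\ge1$, so

$$e^{-X_1}+e^{-X_2}\le\frac1{1+X_1}+\frac1{1+X_2}\le1,$$

which is (5). ∎

### 5.2 Additional Games for Lower Bounds

Let $\Phi$ be a formula in conjunctive normal form with $n$ variables and three literals per clause. Encode true by $+1$ and false by $-1$. For a clause $C$ and $\xi\in\mathbb R^n$, let $\ell_C(\xi)$ be the sum over its literals of $\xi_i$ for a positive literal and $-\xi_i$ for a negative one.

Let $0<\gamma\le1$ be rational. Call a finite set $V\subset[-1,1]^n$ of rational vectors *$\gamma$-spanning* if its convex hull contains $\gamma\alpha$ for every $\alpha\in\{\pm1\}^n$. Given such a set, put $v=\gamma/100$ and $T=\lceil1/v\rceil$.

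The *formula game* has the matrix in Table 2. There is one variable column for each $i$. Each ladder has one column for every $t=0,\dots,T$, and there is one clause ladder for each clause. All entries lie in $[-2,2]$.

| | safe | variable $i$ | base ladder, rung $t$ | ladder of clause $C$, rung $t$ |
|---|:-:|:-:|:-:|:-:|
| row $\xi\in V$ | $v$ | $\xi_i/100$ | $(t+1)v$ | $\ell_C(\xi)/100+(t+2)v$ |
| guard | $0$ | $-1$ | $-1$ | $-1$ |

*Table 2: The formula game.*

Put $\eta=\sqrt\varepsilon$ for the quadratic utilities and $\eta=\varepsilon$ for the max–min utilities. In either case, constant modifications show that every $\varepsilon$-CE satisfies

$$|(Zy)_a|-\eta\le|z|\le|(x^\top Z)_b|+\eta\quad\text{for all }a,b.\tag{6}$$

**Lemma 5.3.** If $\Phi$ is satisfiable, the formula game has a multi-signal CE. If $\Phi$ is unsatisfiable and $\eta\le\gamma/2000$, it has no $\varepsilon$-CE.

*Proof.* Let $\alpha$ satisfy $\Phi$. Recommend the safe column together with a random row of $V$ that has mean $\gamma\alpha$. Then $z=v$, and every row modification gives a value in $[0,v]$. Each variable column has expected entry $\pm v$. Since $\ell_C(\alpha)\ge-1$, each ladder column has expected entry at least $v$. Agent 2 receives only one recommendation, so (1) holds.

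Conversely, let $\sigma$ satisfy (6) with $\eta\le v/20$. Let $m=1-y_{\rm safe}$ and $\lambda=x_{\rm guard}$. The safe column gives $|z|\le v+\eta$, and the guard then gives $m\le v+2\eta\le1.1v$.

Outside the guard row, all entries are at least $-0.03$. Since $v\le0.01$, every $\xi\in V$ has

$$(Zy)_\xi\ge v(1-m)-0.03m\ge v-0.04m\ge0.956v.$$

Using both sides of (6), we obtain

$$|(x^\top Z)_b|\ge0.956v-2\eta\ge\tfrac34v\quad\text{for every column }b.\tag{7}$$

For the safe column, (7) gives $\lambda\le\frac14$. The top rung of each ladder therefore has expected entry at least $\frac34\cdot0.97-\frac14>0$. Consecutive rungs differ by at most $v$, so by (7) they have the same sign. Hence rung $0$ of every ladder has expected entry at least $\frac34v$.

For the base ladder this says $(1-\lambda)v-\lambda\ge\frac34v$, so $\lambda\le v/4$. Let $\mu=\frac1{100}\sum_{\xi\in V}x_\xi\,\xi$. Variable column $i$ has expected entry $\mu_i-\lambda$, so (7) gives $|\mu_i|\ge v/2$.

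For the ladder of $C$, rung $0$ gives

$$\ell_C(\mu)+2v(1-\lambda)-\lambda\ge\tfrac34v,$$

and hence $\ell_C(\mu)\ge-\frac54v$. If the assignment $\operatorname{sign}(\mu)$ falsified $C$, we would have $\ell_C(\mu)\le-\frac32v$. So this assignment satisfies $\Phi$. ∎

**Theorem 5.4.** Consider (im)balancing games with the quadratic or the max–min utilities.

- (a) When $1/\varepsilon$ is part of the input in unary, $\varepsilon$-Gap is an NP-complete promise problem.
- (b) Assume ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no deterministic algorithm solves $\varepsilon$-Gap in time $O(N^{c/\varepsilon})$ for the quadratic utilities, or in time $O(N^{c/\varepsilon^2})$ for the max–min utilities.

*Proof.* (a) An exact equilibrium can be rounded to a rational strategy of polynomial length at which every gain is at most $\varepsilon/2$. The test of Lemma 5.1 certifies this strategy, and it certifies only $\varepsilon$-CE. This proves membership.

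For hardness, the set $V=\{\pm e_1,\dots,\pm e_n\}$ of signed unit vectors is $(1/n)$-spanning. Lemma 5.3 with $\eta=1/(2000n)$ gives a polynomial reduction from 3-SAT.

(b) Let $k$ be the largest odd integer with $2000\sqrt{2k}\,\eta\le1$, so that $k=\Theta(1/\eta^2)$. Add dummy variables so that $k$ divides $n$, and let

$$V=\big\{(b_1r,\dots,b_{n/k}\,r)\;:\;r\in\{\pm1\}^k,\ b_1,\dots,b_{n/k}\in\{\pm1\}\big\}.$$

Then $|V|\le2^{k+n/k}$. We claim that $V$ is $\gamma$-spanning for

$$\gamma=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$

Split $\alpha\in\{\pm1\}^n$ into blocks $\alpha^1,\dots,\alpha^{n/k}$ of length $k$. Draw $r$ uniformly and set $b_j=\operatorname{sign}\langle\alpha^j,r\rangle$. Fix $j$ and a position $i$ in the block, and condition on the coordinates of $r$ other than $r_i$.

With probability $\gamma$, the other $k-1$ terms of the inner product cancel, and then $b_jr_i=\alpha_i^j$. Otherwise those terms determine $b_j$, and $b_jr_i$ has conditional mean $0$. So the resulting random element of $V$ has mean $\gamma\alpha$, which proves the claim.

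By the choice of $k$ we have $\eta\le\gamma/2000$, so Lemma 5.3 applies. For fixed $\varepsilon$, the formula game has size $N\le2^{n/k}\operatorname{poly}(n)$ and can be built within the same bound.

Let $\kappa$ be the constant in ETH, and take $\varepsilon$ small enough that $k\ge2/\kappa$. An algorithm for $\varepsilon$-Gap with running time $O(N^{\kappa k/2})$ would solve 3-SAT in time $2^{\kappa n/2}\operatorname{poly}(n)$, contradicting ETH. Finally, $k=\Theta(1/\varepsilon)$ for the quadratic utilities and $k=\Theta(1/\varepsilon^2)$ for the max–min utilities. ∎

## 6 Conclusion and Future Work

Table 3 collects the results for the family that contains the original counterexample.

| Problem | Complexity |
|---|---|
| Existence of an NE | polynomial time |
| Existence of a multi-signal CE | $\Sigma_2^p$-complete |
| Verification of a multi-signal CE | coNP-complete |
| $\varepsilon$-Gap, with $1/\varepsilon$ in unary | NP-complete |
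| $\varepsilon$-Gap, with small fixed $\varepsilon$ | $N^{\Theta(1/\varepsilon)}$ (lower bound under ETH) |

*Table 3: (Im)balancing games with the quadratic utilities.*

These results limit any answer to the question of when multi-signal CE exist. Sufficient conditions such as quasiconcavity remain useful. However, an exact criterion with short, efficiently checkable certificates would imply $\mathrm{NP}=\mathrm{coNP}$. This includes a polynomial-size linear duality criterion in the style of Hart and Schmeidler (1989).

Our lower bounds rely on deterministic modifications. If agents may randomise their modifications, then in (im)balancing games a correlated equilibrium exists exactly when an NE does. We have not determined the complexity of that variant in general MONFGs. We also leave open whether the logarithm in Theorem 5.2(b) is necessary, and whether exact existence stays in $\Sigma_2^p$ for the quadratic utilities when the payoff vectors need not lie on a line.
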